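# RNE from Bayes' rule: an elementary proof of the convergence rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Radon–Nikodym Estimator (RNE) of He et al. (2026) recovers ratios of diffusion marginals from ratios of Gaussian transition kernels. Its main guarantee is an $L^2$ error of order $\sqrt{\Delta t}$, originally derived from time reversal and Girsanov's theorem. We give a short proof in discrete time. The denoising kernel and the exact Bayesian posterior have nearly the same log-gradient, and both integrate to one. Their log-ratio is therefore of first order in the step size, with a mean of second order. Summing over the steps proves the RNE identity and its rate together, with or without a reference process, for any sampling drift satisfying the usual Lipschitz conditions. We also deduce bounds on importance weights under a learned score.

## 1 Introduction and Background

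A diffusion model on $\mathbb R^d$ corrupts data through
$$
\mathrm dX_t=f_t(X_t)\,\mathrm dt+\sigma_t\,\mathrm dW_t,\qquad f_t(x)=A_tx+c_t. \tag{1}
$$
Write $p_t$ for the density of $X_t$, $S_t=\nabla\log p_t$ for its score, and $\nu_t=f_t-\sigma_t^2S_t$ for the denoising drift. Sampling needs only the score, whereas importance weights for annealing or composition involve $p_t$ itself. RNE (He et al., 2026) supplies the missing density ratios by dividing denoising kernels by noising kernels along a trajectory.

He et al. show that this quotient tends to the marginal density ratio (their Eq. 11), and that a version stabilised by a Gaussian reference has error $\mathcal O(\sqrt{\Delta t})$ (their Proposition 3.1). Their argument runs through path space. It uses time reversal (Anderson, 1982), the forward–backward Girsanov formula (Vargas et al., 2024), and the convergence of kernel ratios to that formula (Berner et al., 2026). The estimator is then embedded in continuous time and compared with its limit term by term, using Itô's isometry and Novikov's condition.

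**Our contributions.**

- We derive the identity and the rate from Bayes' rule and one elementary lemma. Appendix C gives the whole proof for denoising trajectories, the case analysed by He et al. It uses no path measures, Itô formula or Fokker–Planck equation, and no stochastic integral with a random integrand. Fourth moments replace Novikov's condition.
- The same argument gives the rate without a reference, which He et al. leave open. A supplementary estimate covers trajectories simulated forwards.
- We obtain the weight bound from an exact one-step identity, and point out that its $L^2$ form needs a further hypothesis.

## 2 Methods

Fix a grid $0\le\tau=t_1<\dots<t_N=\tau'\le1$ with largest step $\Delta t$. Within step $n$ we write
$$s=t_n,\qquad t=t_{n+1},\qquad h=h_n=t-s,$$
and use $x$ and $y$ for the states at times $s$ and $t$. Put $\langle y\rangle=1+|y|$ and $\|\cdot\|_k=\|\cdot\|_{L^k}$. A vector field $g$ is *regular* if
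$$
|g_u(0)|\le L,\qquad |g_u(x)-g_v(y)|\le L\big(|x-y|+|u-v|^{1/2}\langle y\rangle\big)\qquad (u,v\in[\tau,\tau']).
$$
These are the usual conditions for strong convergence of the Euler–Maruyama scheme.

**Assumptions.** The densities $p_t$ are positive and $C^1$, and $f$ and $S$ are regular. On $[\tau,\tau']$, $\sigma$ is $L$-Lipschitz and at least $1/L$. The trajectory solves
$$\mathrm dY_t=a_t(Y_t)\,\mathrm dt+\sigma_t\,\mathrm dW_t$$
for an arbitrary regular drift $a$, from a starting point independent of the driving noise. Either it runs backwards from $\tau'$ with $\sup_t\|Y_t\|_4\le L$, or it runs forwards from $\tau$ with all moments bounded. Its Euler–Maruyama discretisation $\hat Y$ uses the same starting point and noise.

This makes explicit the Lipschitz, positivity and moment conditions invoked by He et al. Constants $C$ depend only on $d$, the bounds above and the reference introduced below. Throughout, $\Delta t\le h_0$ for a sufficiently small constant $h_0$.

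**Definition 2.1** (He et al., 2026). The Euler kernels are
$$
F_n(y|x)=\mathcal N\big(y;\,x+hf_s(x),\,\sigma_s^2hI\big),\qquad
B_n^g(x|y)=\mathcal N\big(x;\,y-hg_t(y),\,\sigma_t^2hI\big).
$$
For a path $Z$ with grid values $Z_1,\dots,Z_N$, set
$$
G^N(Z)=\prod_{n=1}^{N-1}\frac{B^\nu_n(Z_n|Z_{n+1})}{F_n(Z_{n+1}|Z_n)},\qquad R(Y)=\lim_{\Delta t\to0}G^N(Y).
$$

### 2.1 Comparing Kernels through Their Gradients

Let $K_n(y|x)$ be the exact transition density of (1). By Bayes' rule,
$$
Q_n(x|y)=\frac{p_s(x)K_n(y|x)}{p_t(y)} \tag{2}
$$
is a probability density in $x$. The quotients $Q_n/K_n$ telescope to
$$\rho(Z)=p_\tau(Z_1)/p_{\tau'}(Z_N).$$
So we only need to replace $Q$ by $B^\nu$ and $K$ by $F$.

Let $Z$ be $Y$ or $\hat Y$. For sequences of positive functions $u_n(x,y)$ and $v_n(x,y)$, write
$$
u\simeq v\quad\text{if}\quad\Big\|\sum_n\log\frac{u_n}{v_n}(Z_n,Z_{n+1})\Big\|_2\le C\sqrt{\Delta t}.
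$$
This relation is symmetric and transitive, and it respects products and quotients.

> **Lemma 2.2** (Kernel comparison). Let $Y$ run backwards and let $g$ be regular. Suppose that $P_n(\cdot|y)$ are positive $C^1$ probability densities with
> $$\big|\nabla_x\log P_n(x|y)-\nabla_x\log B_n^g(x|y)\big|\le C\big(|x-y|+\sqrt h\,\langle y\rangle\big). \tag{3}$$
> Then $P\simeq B^g$.

The intractable factor $p_t(y)$ in (2) disappears from condition (3), so it never has to be expanded.

## 3 RNE with Reference and Convergence Analysis

Let $\pi_t$ be the marginals of (1) started from a nondegenerate Gaussian, and let $\psi_t=f_t-\sigma_t^2\nabla\log\pi_t$. The model and the reference share their forward kernels, so the reference-based estimator of He et al. is
$$
R^N(Z)=\frac{\pi_\tau(Z_1)}{\pi_{\tau'}(Z_N)}\prod_{n=1}^{N-1}\frac{B_n^\nu(Z_n|Z_{n+1})}{B_n^\psi(Z_n|Z_{n+1})}.
$$

> **Proposition 3.1** (RNE identity and rate). For $Z=Y$ and for $Z=\hat Y$,
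> $$\|\log G^N(Z)-\log\rho(Z)\|_2+\|\log R^N(Z)-\log\rho(Z)\|_2\le C\sqrt{\Delta t}. \tag{4}$$
> In particular, $\log G^N(Y)$ converges in $L^2$ and $R(Y)=p_\tau(Y_\tau)/p_{\tau'}(Y_{\tau'})$. Moreover,
> $$\|\log R(Y)-\log R^N(\hat Y)\|_2\le C\sqrt{\Delta t}. \tag{5}$$

For inference-time control, $Y$ runs backwards and the targets are $q_t\propto e^{r_t}\prod_i(p^{(i)}_t)^{\beta_i}$, for finitely many models as above. This covers annealing, reward-tilting, guidance and products. The exact weight $w$ is $q_\tau(\hat Y_\tau)/q_{\tau'}(\hat Y_{\tau'})$ times a known ratio of kernels. The computed weight $w_\theta$ replaces each model's $\rho(\hat Y)$ by $R^N_\theta(\hat Y)$. This is $R^N$ with $\nu$ replaced by $\nu^\theta=f-\sigma^2S^\theta$, where $S^\theta$ is a regular learned score.

**Proposition 3.2** (Weights under a learned score). Put $\delta_n=(S^\theta_t-S_t)(\hat Y_t)$, and suppose that $\|\delta_n\|_2\le\varepsilon$ for every step and model. Then
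$$
\|\log w-\log w_\theta\|_k\le C\Big(\sum_i|\beta_i|\Big)\big(\varepsilon+\sqrt{\Delta t}\big) \tag{6}
$$
holds for $k=1$. It holds for $k=2$ if each model satisfies one of the following:

- (a) $\|\delta_n\|_4\le\varepsilon$ for all $n$;
- (b) $|a-(\nu+\nu^\theta)/2|\le L$;
- (c) $|a-\nu^\theta|\le L$ and $Y_{\tau'}$ is Gaussian.

Case (c) includes running the learned model from its Gaussian prior. Proposition 3.2 of He et al. states the $L^2$ bound with no such condition. However, its proof bounds a product by the $L^2$ norms of the factors, which controls only the $L^1$ norm. Appendix D shows that Lipschitz and moment bounds alone do not give a uniform constant for $k=2$.

## 4 Conclusion

RNE is Bayes' rule with approximate kernels. Since these kernels are normalised, their errors are nearly centred and add in quadrature. This gives both the density identity and its rate, and a reference process only requires applying the same estimate twice.

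# Appendix

## A Limitations

As in the original rate, the noising drift must be affine, the score Lipschitz and $\sigma$ bounded away from zero. We do not treat the extensions of the identity to nonlinear bridges or Markov chains, and we do not track the dependence of $C$ on the dimension.

## B Connection to Other Approaches

Karczewski et al. (2024) and Skreta et al. (2025) obtain the continuous-time density identity from Itô's formula and the Fokker–Planck equation. Taylor expansions of the one-step defect in Bayes' rule appear in Skreta et al. (2025, Appendix D) and Berner et al. (2026).

The closest discrete argument is that of Chen et al. (2026, Theorem 4.1), who study a Metropolis ratio built from such defects. They Taylor-expand it into a martingale and a remainder, obtain a rejection probability of order $\sqrt{\Delta t}$, and relate the mean of the log-ratio to its variance. We use the same kind of decomposition. The difference is that normalisation at each step bounds the conditional mean directly, so no expansion of $\log p_t$ is computed.

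Two other ingredients are borrowed. Comparing the posterior with a Gaussian kernel is standard in the analysis of diffusion samplers (e.g. Li and Yan, 2024). The principle that $\mathbb Ee^D=1$ makes $\mathbb ED$ quadratically small is familiar from free-energy estimation (Jarzynski, 1997) and hybrid Monte Carlo (Beskos et al., 2013).

## C Proof of the Identity and Convergence Rate

In this section $Y$ runs backwards. Put $\xi_n=(W_s-W_t)/\sqrt h$. This standard Gaussian vector is independent of $\mathcal F_{n+1}$, the $\sigma$-field generated by $Y_{\tau'}$ and the noise on $[t_{n+1},\tau']$. Both $Z_n$ and $\xi_n$ are $\mathcal F_n$-measurable.

### C.1 Proof of Proposition 3.1

**Paths.** The Euler scheme is $\hat Y_s=\hat Y_t-ha_t(\hat Y_t)+\sigma_t\sqrt h\,\xi_n$. The exact path satisfies the same recursion with the remainder
$$
\int_s^t\big(a_t(Y_t)-a_u(Y_u)\big)\,\mathrm du+\int_s^t(\sigma_t-\sigma_u)\,\mathrm dW_u .
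$$
This has $L^4$ norm at most $Ch^{3/2}$, because $\|Y_u-Y_t\|_4\le C\sqrt h$ and the second term is Gaussian with variance $\mathcal O(h^3)$. Hence $\|Y_s-\hat Y_s\|_4\le(1+Lh)\|Y_t-\hat Y_t\|_4+Ch^{3/2}$. Iterating, we obtain, for either choice of $Z$,
$$
\|Y_{t_n}-\hat Y_{t_n}\|_4\le C\sqrt{\Delta t},\qquad \|Z_n\|_4\le C,\qquad \|Z_n-Z_{n+1}-\sigma_t\sqrt h\,\xi_n\|_4\le Ch. \tag{7}
$$

**Kernels.** Since $f$ is affine and regular, both $F_n$ and $K_n$ have the form $H(y|x)=\mathcal N(y;\Phi x+c,\Sigma)$ with
$$
\Phi=I+hA_t+\mathcal O(h^{3/2}),\qquad c=hc_t+\mathcal O(h^{3/2}),\qquad \Sigma=\sigma_t^2h\,\big(I+\mathcal O(h)\big).
$$
Therefore
$$
\nabla_x\log H=\Phi^\top\Sigma^{-1}(y-\Phi x-c)
=\underbrace{\frac{y-x-hf_t(y)}{\sigma_t^2h}}_{\nabla_x\log B_n^f}+\mathcal O\big(|x-y|+\sqrt h\langle y\rangle\big). \tag{8}
$$
The function $\det(\Phi)H$ is a probability density in $x$, so Lemma 2.2 gives $\det(\Phi)H\simeq B^f$ for both kernels. Their log-determinants differ by $\mathcal O(h^{3/2})$, and $\sum_nh_n^{3/2}\le\sqrt{\Delta t}$. Thus $F\simeq K$.

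Next,
$$
\nabla_x\log Q_n=\nabla_x\log K_n+S_s(x),\qquad \nabla_x\log B_n^\nu=\nabla_x\log B_n^f+S_t(y).
$$
By (8) and the regularity of $S$, Lemma 2.2 gives $Q\simeq B^\nu$.

**Bayes' rule.** Combining the two comparisons,
$$
\frac{B^\nu}{F}\simeq\frac QK=\frac{p_s(x)}{p_t(y)}.
$$
The right-hand side telescopes, which proves (4) for $G^N$.

The Gaussian family $\pi_t$ also has a regular score, so the same bound holds for its quantities $G^N_\pi$ and $\rho_\pi$. Since
$$\frac{R^N}{\rho}=\frac{G^N/\rho}{G^N_\pi/\rho_\pi},$$
(4) holds for $R^N$ too.

Finally, $|\log p_u(z)-\log p_u(z')|\le C(\langle z\rangle+\langle z'\rangle)|z-z'|$. By (7) and Hölder's inequality, $\|\log\rho(Y)-\log\rho(\hat Y)\|_2\le C\sqrt{\Delta t}$. Together with (4), this proves (5). ∎

### C.2 Proof of Lemma 2.2

Parametrise $x=y-hg_t(y)+\sigma_t\sqrt h\,\xi$, and set
$$D_n(y,\xi)=\log\frac{P_n(x|y)}{B_n^g(x|y)}.$$
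Let $\mathbb E_\xi$ denote the standard Gaussian average, under which $x$ has density $B^g_n(\cdot|y)$. Condition (3) and the normalisation of $P_n$ give
$$
|\nabla_\xi D_n|\le Ch\big(\langle y\rangle+|\xi|\big),\qquad \mathbb E_\xi\, e^{D_n}=1. \tag{9}
$$
Write $m_n(y)=\mathbb E_\xi D_n$ and $\bar D_n=D_n-m_n$.

**The centred part is of order $h$.** By (9),
$$|D_n(y,\xi)-D_n(y,\xi')|\le Ch\big(\langle y\rangle+|\xi|+|\xi'|\big)|\xi-\xi'|. \tag{10}$$
Averaging over a standard Gaussian $\xi'$ yields
$$
|\bar D_n(y,\xi)|\le Ch\big(\langle y\rangle+|\xi|\big)\langle\xi\rangle. \tag{11}
$$

**The mean is of order $h^2$.** Put $\kappa=h^2\langle y\rangle^2$. For small $h_0$, (11) and the AM–GM inequality give
$$\bar D_n^2\le C\kappa\langle\xi\rangle^4,\qquad |\bar D_n|\le C\kappa+\langle\xi\rangle^2/8.$$
Now use $1+z\le e^z\le1+z+z^2e^{|z|}$ and $\mathbb E_\xi\big[\langle\xi\rangle^4e^{\langle\xi\rangle^2/8}\big]<\infty$ to get
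$$
1\le\mathbb E_\xi\, e^{\bar D_n}\le1+C\kappa e^{C\kappa}\le e^{2C\kappa}.
$$
By (9), this expectation equals $e^{-m_n}$. Hence $|m_n(y)|\le Ch^2\langle y\rangle^2$.

**Summation.** By (7), the pair $(x,y)=(Z_n,Z_{n+1})$ corresponds to $\xi=\xi_n+\eta_n$ with $\|\eta_n\|_4\le C\sqrt h$. By (10) and Hölder's inequality, dropping $\eta_n$ costs at most $Ch^{3/2}$ in $L^2$. Dropping $m_n(Z_{n+1})$ costs at most $Ch^2$.

What remains is $\bar D_n(Z_{n+1},\xi_n)$. This variable is $\mathcal F_n$-measurable, has mean zero given $\mathcal F_{n+1}$, and has $L^2$ norm at most $Ch$ by (11). These variables are therefore orthogonal, and
$$
\Big\|\sum_n\log\frac{P_n}{B^g_n}(Z_n|Z_{n+1})\Big\|_2\le C\Big(\sum_nh_n^2\Big)^{1/2}+C\sum_nh_n^{3/2}\le C\sqrt{\Delta t}.\qquad∎
$$

**Remark C.1** (Continuous formulation without reference). Expanding the Gaussian exponents shows that $\log G^N-\sum_n\log(B_n^0/F_n^0)$ is the Euler sum for the stochastic-integral form of $\log R$ (Eq. 12 of He et al.). Here $B^0$ and $F^0$ are the kernels with zero drift. The kernel comparison with $f=0$ gives $F^0\simeq B^0$. So this sum has the same limit and rate, which answers the question left open in their Appendix G.3.

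**Remark C.2** (Almost sure convergence). Suppose that $Y$ has bounded eighth moments. Double the Lebesgue exponents above, and replace orthogonality by Burkholder's inequality $\|\sum_n M_n\|_4^2\le C\sum_n\|M_n\|_4^2$ for martingale differences. Then (4) holds in $L^4$. By Borel–Cantelli, $G^N(Y)\to\rho(Y)$ almost surely when $\Delta t=\mathcal O(1/N)$.

## D SMC Weights with an Approximate Score

### D.1 Proof of Proposition 3.2

Rewards and known kernels cancel in $w_\theta/w$. By (4), it suffices to bound $\log(R_\theta^N/R^N)$ for one model. Subtracting the Gaussian exponents gives exactly
$$
\log\frac{R^N_\theta}{R^N}(\hat Y)=\sum_n\sigma_t\sqrt h\,\delta_n\cdot\xi_n+\sum_nh\,\delta_n\cdot v_n,\qquad v_n=\Big(\frac{\nu_t+\nu_t^\theta}2-a_t\Big)(\hat Y_t). \tag{12}
$$
The first sum has orthogonal terms, so its $L^2$ norm is at most $C\varepsilon$. For the second we need $\|\delta_n\cdot v_n\|_k\le C\varepsilon$. Since $\|v_n\|_4\le C$, Hölder's inequality settles $k=1$ and case (a). Case (b) is immediate.

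In case (c), $|\delta_n\cdot v_n|\le C(|\delta_n|+|\delta_n|^2)$. Write $Y_{\tau'}$ as an affine function of a standard Gaussian $\xi_N$. By the Euler recursion, perturbing each $\xi_j$ by $\zeta_j$ moves $\hat Y_t$ by at most
$$C\Big(|\zeta_N|+\sum_{j<N}\sqrt{h_j}\,|\zeta_j|\Big)\le C|\zeta|.$$
So $\delta_n$ is a $C$-Lipschitz function of a standard Gaussian vector. Apply the Gaussian Poincaré inequality $\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2$ to $\varphi=|\delta_n|^2$. Since $\|\delta_n\|_2\le C$, it gives
$$\mathbb E|\delta_n|^4\le\|\delta_n\|_2^4+C\|\delta_n\|_2^2\le C\varepsilon^2.\qquad∎$$

### D.2 Why the $L^2$ Bound Needs a Condition

Take one model with $\beta=1$, $d=1$, $[\tau,\tau']=[0,1]$, $f=0$, $\sigma=1$ and $a=\nu$. Let $p_t$ be the standard Laplace density convolved with $\mathcal N(0,1+t)$. Its score is regular and bounded by $1$.

For $M\ge2$, let $S^\theta_t(x)=S_t(x)+(x-M)_+$. Let $Y_1=2M$ with probability $e^{-M}$, and $Y_1=0$ otherwise. The regularity constants and each moment of $Y$ are bounded uniformly in $M$.

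The difference $\hat Y_t-Y_1$ lies within $1$ of a centred Gaussian of variance at most $1$. Hence
$$
\mathbb E[\delta_n^2\mid Y_1=0]\le Ce^{-M},\qquad (M-1)^2\le\mathbb E[\delta_n^2\mid Y_1=2M]\le CM^2,
$$
and we may take $\varepsilon=CMe^{-M/2}$.

Here $v_n=-\delta_n/2$. By Jensen's inequality on the event $\{Y_1=2M\}$, the second sum in (12) has $L^2$ norm at least $\frac12(M-1)^2e^{-M/2}$. The first has norm at most $\varepsilon$. Letting $\Delta t\to0$ and then $M\to\infty$ rules out a uniform constant in (6) for $k=2$.

## E Extension to Forward Trajectories

Let $Y$ run forwards. The argument for (7) is unchanged and now works in every $L^k$. Appendix C uses the direction of time in only one other place, the orthogonality of the variables $\bar D_n(Z_{n+1},\xi_n)$. In the forward case, the variables $\bar D_n(Z_n,\xi_n)$ are orthogonal instead.

Put $\lambda_t=(t-\tau)^{-1/2}$, and let $\Gamma$ denote a factor of polynomial growth in $(y,y',\xi)$, uniform over the grid. It suffices to prove, for the kernels used in Appendix C.1, that
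$$
|\bar D_n(y,\xi)-\bar D_n(y',\xi)|\le\lambda_th\big(|y-y'|+\sqrt h\big)\Gamma. \tag{13}
$$
Replacing $Z_{n+1}$ by $Z_n$ then costs at most
$$C\sum_n\lambda_{t_{n+1}}h_n^{3/2}\le C\sqrt{\Delta t}\int_\tau^{\tau'}\lambda_u\,\mathrm du\le C\sqrt{\Delta t}.$$

**Smoothing of the score.** We first show that, for $t>\tau$,
$$
|\nabla^2S_t(y)|+|\partial_tS_t(y)|\le C\lambda_t\langle y\rangle^3. \tag{14}
$$
We use posterior moments, as in De Bortoli et al. (2021). For this step only, take $h=\min(t-\tau,h_0)$ and $s=t-h$. Let $X$ have the posterior density $Q(\cdot|y)$ of (2), and put $U=X-y$.

By (8), $\nabla_x\log Q=-U/(\sigma_t^2h)+\mathcal O(\langle y\rangle+|U|)$. For small $h_0$, $Q$ thus has Gaussian tails, and integration by parts gives
$$\mathbb E\big[|U|\,U\cdot\nabla_x\log Q\big]=-(d+1)\,\mathbb E|U|.$$
So $m=\|U\|_3$ satisfies $m^3\le Ch(m+\langle y\rangle m^2+m^3)$, whence $m\le C\sqrt h\langle y\rangle$.

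Since $\nabla_xK=-\Phi^\top\nabla_yK$, another integration by parts gives the target score identity (De Bortoli et al., 2024),
$$\Phi^\top S_t(y)=\mathbb E\,S_s(X).$$
The posterior depends on $y$ through the exponential tilt $e^{y\cdot\Sigma^{-1}\Phi x}$. The second $y$-derivative of the right-hand side is therefore the joint third central moment of $S_s(X)$, $\Sigma^{-1}\Phi X$ and $\Sigma^{-1}\Phi X$. As $S_s$ is Lipschitz, this is at most $Ch^{-2}m^3\le C\lambda_t\langle y\rangle^3$.

The bound on $\partial_tS_t$ follows by taking the gradient of the Fokker–Planck equation
$$\partial_t\log p_t=-\operatorname{tr}A_t-f_t\cdot S_t+\tfrac12\sigma_t^2\big(\nabla\cdot S_t+|S_t|^2\big).$$

**Proof of (13).** Return to a grid step and put $e=\nabla_x\log(P_n/B_n^g)$, so that $\nabla_\xi D_n=\sigma_t\sqrt h\,e$. Fix $\xi$ and move $y$ to $y'$. This changes $x-y$ by $\mathcal O(h|y-y'|)$.

For the Gaussian kernels, $e$ is affine in $(x-y,y)$. By (8), its two linear coefficients are $\mathcal O(1)$ and $\mathcal O(\sqrt h)$. So $e$ changes by at most $C\sqrt h\,|y-y'|$.

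For $Q_n$, $e$ has the additional term $S_s(x)-S_t(y)$. By (14), replacing $S_s$ by $S_t$ costs at most $\Gamma\int_s^t\lambda_u\,\mathrm du\le2h\lambda_t\Gamma$. Again by (14), the $y$-derivative of $S_t(x)-S_t(y)$ at fixed $\xi$ is
$$\nabla S_t(x)-\nabla S_t(y)+\mathcal O(h)=\mathcal O\big(\lambda_t\sqrt h\,\Gamma\big).$$

In every case, then,
$$|\nabla_\xi D_n(y,\xi)-\nabla_\xi D_n(y',\xi)|\le\lambda_th\big(|y-y'|+\sqrt h\big)\Gamma.$$
Integrating along the segment from $\xi'$ to $\xi$, and averaging over a standard Gaussian $\xi'$, gives (13). This proves Proposition 3.1 for forward trajectories. ∎
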